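# Accelerating the residual algorithm for positive definite generalized eigenvalue problems by steplengths and restarts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The residual iteration $x\mapsto x-\alpha M^{-1}(Ax-r(x)Bx)$, where $r$ is the Rayleigh quotient, uses no inner iterations and no momentum. We show that an explicit sequence of steplengths, restarted from the best iterate, gives it the square-root complexity of the Lanczos method up to logarithmic factors. This holds in exact arithmetic for all symmetric positive definite $A$, $B$ and $M$, given norm bounds and a suitable cycle length. Let $\kappa$ be the preconditioned condition number and $\gamma>0$ the relative gap. From any start with Rayleigh quotient below the second eigenvalue, the error is reduced by a factor $\varepsilon$ in $O(\sqrt{\kappa/\gamma}\,(\log(1/\varepsilon)+\text{polylogarithmic terms}))$ steps. If small random perturbations are added, relative accuracy $\varepsilon$ is reached from every start, with high probability and without a gap, in $\sqrt{\kappa/\varepsilon}$ steps up to polylogarithmic factors. We also construct pencils on which every steplength rule is superpolynomially slower than conjugate gradients supplied with the exact eigenvalue.

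**Key words:** Generalized eigenvalues; Residual methods; Preconditioning; Chebyshev steplengths; Complexity.

## 1 Introduction

Let $A$ and $B$ be $n\times n$ Symmetric and Positive Definite (SPD) matrices, and let $\mu_1\le\mu_2\le\dots\le\mu_n$ be the eigenvalues of

$$Ax=\mu Bx. \tag{1}$$

To compute $\mu_1$ when $n$ is large, Bello, La Cruz and Raydan [7] regard (1) as the nonlinear system

$$F(x)\equiv Ax-r(x)Bx=0,\qquad r(x)=\frac{x^\top Ax}{x^\top Bx},$$

and solve it by the residual iteration

$$x_{k+1}=x_k-\alpha_kM^{-1}F(x_k), \tag{2}$$

where $M$ is an SPD preconditioner. They combine spectral steplengths with a nonmonotone line search and show that limit points are stationary. Their analysis gives no rate and does not identify the limiting eigenvalue. In their experiments the method is competitive with a good preconditioner, but without one it needs far more products than a Lanczos code. This raises the question of whether some choice of the scalars $\alpha_k$ makes (2) as fast as a Krylov method.

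Suppose that numbers $a,b$ with $A\preceq aM$ and $B\preceq bM$ are known, and put

$$\kappa=\frac{a+\mu_1b}{\lambda_{\min}(M^{-1}A)},\qquad \gamma=1-\frac{\mu_1}{\mu_2}. \tag{3}$$

Since $\mu_1B\preceq A$, the best $a$ and $b$ give a value of $\kappa$ that is at most twice the spectral condition number of $M^{-1}A$.

For fixed or locally optimal steplengths and $r(x_0)<\mu_2$, the sharp bounds for (2) give a number of steps proportional to $\kappa/\gamma$ [6, 15]. See [2] for a weaker condition on $x_0$. The Lanczos bounds for the standard problem are proportional to $\sqrt{\kappa/\gamma}$, or to $\sqrt{\kappa/\varepsilon}$ without a gap [12, 16]. For pencils, square-root rates have been obtained with inner iterations [3, 9] or with momentum [17, 18], which is also the mechanism of LOBPCG [11]. The guarantees in [17, 18] hold near the eigenvector.

For linear systems, Chebyshev steplengths give square-root rates. Stable orderings of these steplengths go back to Lebedev and Finogenov [13], and Agarwal, Goel and Zhang [1] studied their response to additive errors. For nonlinear problems, Altschuler and Parrilo obtained the exponent $0.786\ldots$ on smooth strongly convex functions [4] and the exponent $1/2$ on separable ones [5]. These results do not cover (2). The Rayleigh quotient is not convex, and in general the matrices $M^{-1}(A-r(x_k)B)$ do not commute. Thus $x_k$ is not obtained by applying a polynomial in one matrix to $x_0$, and each long step amplifies the preceding changes of the shift.

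In this work we prove that (2) nevertheless attains the exponent $1/2$. We use a fixed sequence of steplengths and restart it from the best iterate, with a cycle length of order $\sqrt{\kappa/\gamma}$ or $\sqrt{\kappa/\varepsilon}$. All results assume exact arithmetic.

- If $r(x_0)<\mu_2$, the error is reduced by a factor $\varepsilon$ in $O(\sqrt{\kappa/\gamma}\,(\log(1/\varepsilon)+\Theta))$ steps, where $\Theta$ is polylogarithmic and independent of $\varepsilon$ (Theorem 2.1).
- With small random perturbations, $r(x)\le(1+\varepsilon)\mu_1$ is reached from every $x_0\neq0$, with high probability, in $\sqrt{\kappa/\varepsilon}$ steps times a polylogarithmic factor (Theorem 2.2).
- There are pencils for which $A-\mu_1B$ has $O(\log^2N)$ distinct eigenvalues, while (2) with $M=I$ and a uniform random start needs more than $N$ steps with high probability, whatever the steplengths (Theorem 3.1).

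When $B=M=I$, the iterates of (2) lie in a Krylov subspace, so no steplengths can outperform the Lanczos method. The first two results show that its orders of complexity extend to every pencil and preconditioner without inner iterations or momentum.

The main tool is Proposition 2.3. It shows that slightly shortened Chebyshev steps tolerate an arbitrary nonlinearity whose relative Lipschitz constant is only polylogarithmically small.

## 2 New Algorithms and Convergence Analysis

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 The algorithms

Define nodes $u_k\in(0,1]$ by

$$u_1=1,\qquad u_{2k}=\frac{1-\sqrt{1-u_k}}2,\qquad u_{2k+1}=\frac{1+\sqrt{1-u_k}}2 .$$

For an integer $J\ge2$, put

$$p=1-\frac1J,\qquad t_k=u_k^{-p}\quad(1\le k<2^J).$$

The letter $T$ always denotes one of $2,4,\dots,2^J$. Given a scale $L>0$, a *$T$-cycle* from $z_1\ne0$ consists of the steps

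$$z_{k+1}=z_k-\frac{t_k}{L}M^{-1}F(z_k),\qquad k=1,\dots,T-1 .$$

Its output is $z_T$. We write $L(\rho)=4(a+\rho b)$.

**Algorithm 1.**

**Step 0.** Choose $x_0\ne0$ and $J\ge2$. Set $j:=0$.

**Step 1.** Set $L:=L(r(x_j))$ and run a $2^J$-cycle from $x_j$.

**Step 2.** Among $x_j$ and all points generated in this round, let $x_{j+1}$ be one with the least Rayleigh quotient. Set $j:=j+1$ and go to Step 1.

No residual step can leave an eigenvector. To allow every starting vector we therefore add perturbed trials.

**Algorithm 2.** Choose also an integer $m\ge1$, set $W=300m$, and insert the following step before Step 2.

**Step 1′.** For each $T=2,4,\dots,2^J$, draw an independent $\xi\sim\mathcal N(0,M^{-1})$ and run $W$ consecutive $T$-cycles, with the same $L$, from

$$x_j+2^{-m}\big(x_j^\top Ax_j/L\big)^{1/2}\xi .$$

**Remark 2.1.**

(i) Since $z^\top F(z)=0$, we have $z_{k+1}^\top Mz_{k+1}\ge z_k^\top Mz_k$. Hence every cycle is well defined.

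(ii) A step costs one application of each of $A$, $B$ and $M^{-1}$. If $M$ is given in Cholesky form, drawing $\xi$ costs one triangular solve.

(iii) Step 2 is a watchdog rule in the sense of [8]. It replaces the line search.

(iv) The cycle in Step 1 contains every shorter cycle from $x_j$ as an initial segment.

(v) The change of variables $x\mapsto M^{1/2}x$ reduces the analysis to $M=I$, which we assume from now on.

### 2.2 Products of consecutive steps

Let $d(k)$ be the largest power of two that divides $k$. Write $u_k=\sin^2\varphi_k$ with $0<\varphi_k\le\pi/2$. Then $\varphi_{2k}=\varphi_k/2$, and $\varphi_k\ge\pi/4$ for odd $k$. It follows that, for $k<2^J$,

$$\frac1{2d(k)^2}\le u_k\le\frac5{2d(k)^2},\qquad \frac1{4u_k}\le t_k\le2d(k)^2,\qquad \sum_{k<T}t_k\le T^2 . \tag{4}$$

We also have $(1-w/u_{2k})(1-w/u_{2k+1})=1-4w(1-w)/u_k$. Iterating this gives the block identity that underlies [1, 13]: if $N$ is a power of two, $l\ge1$ and $w=\sin^2\vartheta$, then

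$$\prod_{k=lN}^{(l+1)N-1}\Big(1-\frac w{u_k}\Big)=1-\frac{\sin^2N\vartheta}{u_l}. \tag{5}$$

Fix $T$. For $0\le i<k\le T$ define

$$P_{i,k}(h)=\prod_{i<l<k}(1-t_lh),\qquad Q_i(h)=\frac{1-P_{i,T}(h)}h=\sum_{i<k<T}t_kP_{i,k}(h),$$

and put $P=P_{0,T}$ and $Q=Q_0$. The following proposition uses the exponent $p<1$ to obtain damping on every window of steps.

**Proposition 2.1.** *Let $-T^{-2}\le h\le1$.*

*(a) Let $\nu=k-i$ and $D=\max_{i<l<k}d(l)$, with $D=0$ if $\nu=1$. Then*

$$(|h|+\nu^{-2})\,|P_{i,k}(h)|\le CJ^5\Big(\frac1{\nu^2}+\frac{D^2}{\nu^4}\Big).$$

*(b) If $h\ge0$, then $P(h)\ge-1/4$ and $|P(h)|\le\max\{1/4,\,1-T^2h/40\}$. If $h\le0$, then $P(h)\ge1+T^2|h|/40$.*

*(c) We have $\frac1{40}\le(|h|+T^{-2})Q(h)\le6$, and $(|h|+T^{-2})|Q_i(h)|\le CJ^5$ for all $i$.*

*Proof.* (a) The case $\nu=1$ is trivial. If $h\le0$, then $|P_{i,k}(h)|\le e$ by (4), which suffices. So let $\nu\ge2$ and $h=w^p$ with $0<w\le1$, and put $s=\nu\sqrt w$. We first show that

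$$\prod_{i<l<k}|1-w/u_l|\le4(1+s)(1+D^2w). \tag{6}$$

Let $j\in(i,k)$ satisfy $d(j)=D$. Then $j-D\le i$ and $k\le j+D$.

Split the indices $i<l<j$ into blocks whose lengths are the terms of the binary expansion of $j-i-1$, with the longest block next to $j$. Each block starts at an odd multiple of its length. Since nodes with odd index are at least $1/2$, (5) shows that each block product has modulus at most one.

Split the indices $j\le l<k$ into consecutive blocks whose lengths $N_1>N_2>\cdots$ are the terms of the binary expansion of $k-j$. Put $N_0=D$ and $\beta_q=\max\{1,N_q^2w\}$. Block $q$ starts at an odd multiple of $N_{q-1}$. By (4), (5) and $\sin^2N\vartheta\le\min\{1,N^2w\}$, its product is $1-X_q$ with

$$0\le X_q\le 2N_{q-1}^2w/\beta_q .$$

Thus $|1-X_q|\le1=\beta_{q-1}/\beta_q$ if $N_{q-1}^2w\le1$, and $|1-X_q|\le2\beta_{q-1}/\beta_q$ otherwise. The second case occurs at most $2+\log_2(1+s)$ times. The ratios telescope, and (6) follows.

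Next, $|1-y^p|\le|1-y|$ for $y\ge0$, and $|1-y^p|\le p|1-y|$ for $y\ge1$. Let $N$ be the least power of two with $N^2\ge5/(2w)$. Then $N<4/\sqrt w$, and $u_l\le w$ whenever $N$ divides $l$. The window contains at least $s/4-2$ such indices. Therefore

$$|P_{i,k}(h)|\le16(1+s)(1+D^2w)\,e^{-s/(4J)} .$$

Since $\nu\le2^J$, we have $h\le4(w+\nu^{-2})$. The assertion now follows from $w=s^2/\nu^2$ and $(1+s)^5e^{-s/(4J)}\le CJ^5$.

(b) Using (5) with $l=1$ and $N=1,2,\dots,T/2$, we obtain

$$\prod_{k<T}\Big(1-\frac w{u_k}\Big)=\prod_N\cos^2N\vartheta=\frac{\sin^2T\vartheta}{T^2w}.$$

Hence the smallest node with $k<T$ is $u_{T/2}=\sin^2(\pi/T)\ge4/T^2$. By (4), $t_{T/2}\ge T^2/40$.

If $h=w^p$ with $w\ge u_{T/2}$, then $|P(h)|\le1/(T^2w)\le1/4$. If $0\le w\le u_{T/2}$, all factors lie in $[0,1]$, so $0\le P(h)\le1-t_{T/2}h$. If $h\le0$, all factors are at least one, so $P(h)\ge1+t_{T/2}|h|$.

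(c) The lower bound follows from (b). If $|h|\le T^{-2}$, then $|Q_i(h)|\le eT^2$ by (4). If $h>T^{-2}$, then $(h+T^{-2})|Q_i(h)|\le2(1+|P_{i,T}(h)|)$. For $i=0$ we use (b). For general $i$ we use (a), noting that $D\le\nu$ when $k=T$, because $d(l)\le T-l$. □

An error made at step $i$ changes the length of a later step, which creates a new error, and so on. The next proposition bounds the total effect of these chains. Define a strictly upper triangular matrix $R$ by

$$R_{ik}=\frac{d(k)^2}{(k-i)^2},\qquad 0\le i<k<T .$$

Single entries of $R$ can be as large as $T^2/4$.

**Proposition 2.2.** *For every $q\ge1$, $\ \sum_k(R^q)_{0k}\le(20J)^q$.*

*Proof.* Put $\zeta=1/(20J)$ and $d(0)=d(T)=T$. For $0\le i<j\le T$ let

$$Z(i,j)=(j-i)^2\sum\zeta^q\,\frac{\prod_{l=1}^qd(k_l)^2}{\prod_{l=0}^q(k_{l+1}-k_l)^2}.$$

The sum runs over all $q\ge0$ and all chains $i=k_0<\dots<k_{q+1}=j$ whose interior points satisfy $d(k_l)\le\min\{d(i),d(j)\}$.

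We prove $Z(i,j)\le2$ by induction on $j-i$. Splitting a chain at its first interior point $k$ with maximal $d(k)$ gives

$$Z(i,j)\le1+\zeta\sum_kd(k)^2\Big(\frac1{k-i}+\frac1{j-k}\Big)^2Z(i,k)Z(k,j),$$

where $i<k<j$ and $d(k)\le\min\{d(i),d(j)\}$. For these $k$, the number $d(k)$ divides both $k-i$ and $j-k$. Hence

$$\sum_kd(k)^2\Big(\frac1{k-i}+\frac1{j-k}\Big)^2\le4\sum_{0<l<T}\frac{d(l)^2}{l^2}\le4J\,\frac{\pi^2}8\le5J .$$

Thus $Z(i,j)\le1+20J\zeta=2$. Finally, $Z(0,T)\ge1+\zeta^q\sum_k(R^q)_{0k}$, and the result follows. □

We can now show that a cycle is stable under nonlinear perturbations. For an SPD matrix $K$ and complex vectors, write $\|y\|_K=\|K^{1/2}y\|$ and $\|g\|_*=\|K^{-1/2}g\|$.

**Proposition 2.3.** *There is an absolute constant $C_1\ge1$ such that the following holds with $\Lambda=C_1J^7$. Let $H$ be real symmetric with spectrum in $[-T^{-2},1]$, and let $K=|H|+T^{-2}I$. Suppose that a map $G$ satisfies*

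$$\|G(y)-G(y')-H(y-y')\|_*\le\eta\|y-y'\|_K,\qquad \eta\le1/\Lambda,$$

*on the closed $K$-ball with center $y_1$ and radius $\Lambda\|G(y_1)\|_*$. Then the iterates $y_{k+1}=y_k-t_kG(y_k)$, $1\le k<T$, stay in this ball, and*

$$\|y_T-y_1+Q(H)G(y_1)\|_K\le\eta\Lambda^2\|G(y_1)\|_* .$$

*Proof.* Put $g_k=G(y_k)$, $\ell_k=\|y_{k+1}-y_k\|_K$ and $e_0=g_1$. Suppose that $y_1,\dots,y_k$ lie in the ball. For $1\le i<k$ we have $g_{i+1}=(I-t_iH)g_i+e_i$ with $\|e_i\|_*\le\eta\ell_i$. Hence

$$g_k=\sum_{0\le i<k}P_{i,k}(H)e_i .$$

In the notation of Proposition 2.1(a), $d(k)^2/\nu^2=R_{ik}$. If $j\in(i,k)$ has $d(j)=D$, then $d(k)^2D^2/\nu^4\le R_{ij}R_{jk}\le(R^2)_{ik}$. By (4),

$$\ell_k\le t_k\sum_{i<k}\|KP_{i,k}(H)\|\,\|e_i\|_*\le\sum_{i<k}S_{ik}\|e_i\|_*,\qquad S=CJ^5(R+R^2).$$

Repeated substitution gives

$$\ell_k\le\|g_1\|_*\sum_{q\ge1}\eta^{q-1}(S^q)_{0k}.$$

By Proposition 2.2 and the binomial formula,

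$$\sum_k(S^q)_{0k}\le\big(CJ^5(20J+400J^2)\big)^q\le(\Lambda/2)^q$$

if $C_1$ is large enough. Therefore $\ell_1+\dots+\ell_k\le\Lambda\|g_1\|_*$, so $y_{k+1}$ lies in the ball. By induction this holds for all $k<T$.

Finally, $y_T-y_1=-\sum_{i=0}^{T-2}Q_i(H)e_i$. By Proposition 2.1(c), the terms with $i\ge1$ have total $K$-norm at most $CJ^5\eta\Lambda\|g_1\|_*\le\eta\Lambda^2\|g_1\|_*$. □

### 2.3 Decrease of the Rayleigh quotient

For $\rho\ge\mu_1$ let

$$\sigma(\rho)=-\lambda_{\min}(A-\rho B)\ge0 .$$

In this subsection we fix a round with starting point $x$, and write $\rho=r(x)$, $L=L(\rho)$, $\sigma=\sigma(\rho)$ and $H=A-\rho B$.

We call $T$ *admissible* if $\sigma\le L/T^2$. Since $\|H\|\le L/4$, the value $T=2$ is always admissible. Define

$$K_T=|H|+\frac L{T^2}I,\qquad E_T=\frac{F(x)^\top K_T^{-1}F(x)}{x^\top Bx},\qquad \Delta_T=\max\{\Delta:\ \Delta B\preceq K_T\}.$$

The numbers $E_T$ and $\Delta_T$ do not change if we rescale $x$, or if we divide $A$, $B$ and $L$ by a common factor. In this subsection we therefore normalize so that $L=1$ and $x^\top Bx=1$.

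**Proposition 2.4.** *There is an absolute constant $c_0\in(0,1/40]$ such that the following holds with $\omega_0=c_0\Lambda^{-3}$. Let $T$ be admissible, $K=K_T$, $0<\omega\le\omega_0$ and $\tau=\omega\sqrt{\Delta_T}$. Suppose that $E_T\le\tau^2$. Denote by $x+\Psi(y)$ the output of the $T$-cycle from $x+y$.*

*(a) If $\|y\|_K\le\tau$ and $f=\|F(x+y)\|_*$, then*

$$\|\Psi(y)-y\|_K\le7f,\qquad r(x+\Psi(y))\le r(x+y)-f^2/120 .$$

*(b) On the ball $\|y\|_K\le\tau/2$, the map $y\mapsto\Psi(y)-P(H)y$ has Lipschitz constant at most $\omega/(4\omega_0)$ in the $K$-norm.*

*Proof.* Extend $r$ and $F$ to complex vectors as rational functions. On the complex ball $\|y\|_K\le8\Lambda\tau$ we have $\|y\|_B\le8\Lambda\omega\le1/5$. Hence $|(x+y)^\top B(x+y)-1|\le1/2$ there. Since $\|Hx\|_*\le\tau$, the function

$$\delta(y)=r(x+y)-\rho=\frac{2x^\top Hy+y^\top Hy}{(x+y)^\top B(x+y)}$$

satisfies

$$|\delta(y)|\le4\tau\|y\|_K+2\|y\|_K^2 . \tag{7}$$

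Moreover,

$$F(x+y)=Hx+Hy-U(y),\qquad U(y)=\delta(y)B(x+y),$$

and $\|B(x+y)\|_*\le2/\sqrt{\Delta_T}$. Thus $\|U\|_*\le C\Lambda^2\omega\tau$ on this ball. By Cauchy's estimate, $U$ has Lipschitz constant at most $\eta=C\Lambda\omega$, from $\|\cdot\|_K$ to $\|\cdot\|_*$, on the ball of radius $4\Lambda\tau$.

If $\|y\|_K\le\tau$, then (7) gives $\|U(y)\|_*\le12\omega\tau$, and so $f\le3\tau$. For small $c_0$, Proposition 2.3 applies and yields

$$\|\Psi(y)-y+Q(H)F(x+y)\|_K\le C\Lambda^3\omega f . \tag{8}$$

All the intermediate displacements stay in the ball of radius $4\Lambda\tau$, so $\Psi$ is holomorphic for $\|y\|_K<\tau$. By (8) and Proposition 2.1(c),

$$\|\Psi(y)-P(H)y+Q(H)Hx\|_K\le C\Lambda^3\omega\tau\le\frac{\omega\tau}{8\omega_0}$$

if $c_0$ is small enough. Cauchy's estimate gives (b).

Now let $y$ be real, and put $z=x+y$, $g=F(z)$ and $s=\Psi(y)-y$. By (8) and Proposition 2.1(c), $\|s\|_K\le7f$. We have

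$$r(z+s)-r(z)=\frac{2g^\top s+s^\top(H-\delta(y)B)s}{(z+s)^\top B(z+s)} .$$

For $s_0=-Q(H)g$, Proposition 2.1 gives

$$2g^\top s_0+s_0^\top Hs_0=-g^\top Q(H)\big(I+P(H)\big)g\le-\tfrac3{160}f^2 .$$

Replacing $s_0$ by $s$ changes this by at most $C\Lambda^3\omega f^2$, and $|\delta(y)|\,s^\top Bs\le C\omega^2f^2$ by (7). For small $c_0$, the numerator is therefore at most $-f^2/80$. The denominator is at most $3/2$, and (a) follows. □

**Proposition 2.5.** *For every admissible $T$, a round of either algorithm decreases the Rayleigh quotient by at least $c\min\{E_T,\omega_0^2\Delta_T\}$.*

*Proof.* Every $T'\le T$ is admissible. Since $K_{2T'}\preceq K_{T'}\preceq4K_{2T'}$, we have $E_{2T'}\le4E_{T'}$ and $\Delta_{2T'}\le\Delta_{T'}$.

Call $T'$ good if $E_{T'}\le\omega_0^2\Delta_{T'}$. By Remark 2.1(iv) and Proposition 2.4(a) with $y=0$, a good $T'\le T$ gives a decrease of at least $E_{T'}/120$. This settles the case in which $T$ is good.

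If $T$ is not good but a smaller value is, take the largest such $T'$. Then $E_{T'}\ge E_{2T'}/4\ge\omega_0^2\Delta_T/4$, which suffices.

In the remaining case $T'=2$ is not good. Let $g=Hx$. Since $I/4\preceq K_2\preceq I/2$, we have $\|g\|^2\ge\omega_0^2\Delta_2/4$ and $B\preceq I/(2\Delta_2)$. The first step has $t_1=1$, and

$$\rho-r(x-g)=\frac{2\|g\|^2-g^\top Hg}{(x-g)^\top B(x-g)}\ge\frac{\|g\|^2}{2+\|g\|^2/\Delta_2}\ge\frac{\omega_0^2\Delta_T}{16}.\qquad\square$$

Near a saddle point $E_T$ is small, and Step 1′ supplies the decrease. The next proof adapts the two-trajectory argument of Jin et al. [10].

**Proposition 2.6.** *There is an absolute constant $C_0\ge1$ such that the following holds if $m\ge C_0(J+\log n)$. Let $T$ be admissible with $L/T^2\le4\sigma$. Then, with probability at least $1/2$, a round of Algorithm 2 decreases the Rayleigh quotient by at least $c\,\omega_0^2m^{-3}\Delta_T$.*

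*Proof.* Put $\omega=\omega_0/W$ and $\tau=\omega\sqrt{\Delta_T}$. If $E_T>\tau^2$, Proposition 2.5 gives the result. Assume therefore that $E_T\le\tau^2$, so that Proposition 2.4 applies.

Let $v$ be a unit vector with $Hv=-\sigma v$. From $\rho B\preceq I/4$ we get $\Delta_T\ge4^{-J}\rho$. From $v^\top K_Tv\le5\sigma\le5\rho\,v^\top Bv$ we get $\Delta_T\le5\rho$. The perturbation is $y_0=\beta\xi$ with $\beta=2^{-m}\sqrt\rho$, so

$$2^{-m}\tau\le\beta\le2^{J-m}\tau/\omega .$$

With probability at least $3/4$ we have $\|\xi\|\le2\sqrt n$. Since $W=300m$ and $1/\omega\le CJ^{21}m$, for large $C_0$ this implies

$$\|y_0\|_K\le10^{-6}\tau/W . \tag{9}$$

Call $y$ *trapped* if $\|\Psi^i(y)\|_K\le\tau/2$ for $0\le i\le W$. By Proposition 2.1(b), the $K$-norm of $P(H)$ is $\Gamma=P(-\sigma)\ge1+1/160$. In particular $\Gamma^W\ge4^m$.

Suppose that $y$ and $y'$ are trapped and $y-y'=sv$. Put $w_i=\Psi^i(y)-\Psi^i(y')$. Proposition 2.4(b) gives $\|w_{i+1}-P(H)w_i\|_K\le\|w_i\|_K/(4W)$. Hence

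$$\|w_W-\Gamma^Ww_0\|_K\le\Big[\Big(\Gamma+\frac1{4W}\Big)^W-\Gamma^W\Big]\|w_0\|_K\le\frac12\Gamma^W\|w_0\|_K .$$

Since $\|w_W\|_K\le\tau$ and $\|v\|_K\ge2^{-J}$, we obtain $|s|\le2^{J+1}4^{-m}\tau$. Conditioning on the component of $\xi$ orthogonal to $v$ shows that $y_0$ is trapped with probability at most $2^{J+1-m}\le1/4$.

Thus, with probability at least $1/2$, (9) holds and the points $y_i=\Psi^i(y_0)$ first leave the ball of radius $\tau/2$ at some index $q\le W$. Put $f_i=\|F(x+y_i)\|_*$. Proposition 2.4(a) gives $7\sum_{i<q}f_i\ge\tau/4$, and therefore

$$r(x+y_0)-r(x+y_q)\ge\frac1{120}\sum_{i<q}f_i^2\ge10^{-5}\tau^2/W .$$

By (7) and (9), $r(x+y_0)\le\rho+6\cdot10^{-6}\tau^2/W$. The net decrease is at least $c\tau^2/W$, as required. □

### 2.4 Complexity

We return to the original scaling of $A$ and $B$. Let $x_*$ be an eigenvector for $\mu_1$, and put $b_0=x_*^\top Bx_*/\|x_*\|^2$. By (3),

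$$b_0\ge\frac{a+\mu_1b}{\kappa\mu_1}\ge\frac b\kappa .$$

The function $\sigma$ is convex, vanishes at $\mu_1$, and satisfies $\sigma(\rho)\ge(\rho-\mu_1)b_0$. Its slopes on $[\mu_1,\infty)$ therefore lie in $[b_0,b]$. Since $L(\rho)\le(\rho/\mu_1)L(\mu_1)$, we also have

$$\frac{\sigma(\rho)}{L(\rho)}\ge\frac{1-\mu_1/\rho}{4\kappa}. \tag{10}$$

If $\sigma(\rho)\le s\le L/T^2$ and $\bar\rho=\sigma^{-1}(2s)$, then $2K_T\succeq H+2sI\succeq(\bar\rho-\rho)B$. Hence

$$\Delta_T\ge(\bar\rho-\rho)/2 . \tag{11}$$

In particular, every admissible $T$ satisfies $\Delta_T\ge(\rho^+-\rho)/2$, where $\rho^+=\sigma^{-1}(2\sigma(\rho))$.

**Proposition 2.7.** *Let $\rho_0\ge\rho_1\ge\dots\ge\mu_1$, $0<\theta\le1$ and $s_*>0$. The number of indices $j$ with $\sigma(\rho_j)>s_*$ and $\rho_j-\rho_{j+1}\ge\theta(\rho_j^+-\rho_j)$ is at most*

$$C\theta^{-1}\log(2\kappa)\,\log\big(2+\sigma(\rho_0)/s_*\big).$$

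*Proof.* Consider the indices with $2s/3<\sigma(\rho_j)\le s$, and let $\bar\rho=\sigma^{-1}(4s/3)$. For these indices $\rho_j^+\ge\bar\rho$ and

$$\frac s{3b}\le\bar\rho-\rho_j\le\frac{2\kappa s}{3b}.$$

Each counted index multiplies the nondecreasing quantity $\bar\rho-\rho_j$ by at least $1+\theta$. So this range contains at most $1+\log(2\kappa)/\log(1+\theta)$ counted indices. Now sum over the values $s=(2/3)^i\sigma(\rho_0)$ that exceed $s_*$. □

The first theorem assumes only the condition on $x_0$ that is used in the classical, unaccelerated theory.

**Theorem 2.1.** *Suppose that $\mu_1\le r(x_0)<\mu_2$ and $4^J\ge8\kappa/\gamma$. Put*

$$D_0=1+\log\frac{r(x_0)}{\mu_1}+\log\frac{\mu_2-\mu_1}{\mu_2-r(x_0)} .$$

*For every $0<\varepsilon<1$, Algorithm 1 reaches $r(x_j)-\mu_1\le\varepsilon\,(r(x_0)-\mu_1)$ within*

$$C\,2^J\Big(\log\frac1\varepsilon+J^{44}D_0\Big)$$

*residual steps. For the least allowed $J$ we have $2^J\le6\sqrt{\kappa/\gamma}$.*

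*Proof.* Each round takes fewer than $2^J$ steps, so it suffices to count rounds. Consider a round starting at $x$, with $x^\top Bx=1$ and $\mu_1<\rho=r(x)<\mu_2$. Put $s_*=4^{-J}L(\mu_1)$.

If $2^J$ is admissible, then (10) gives $1-\mu_1/\rho\le\gamma/2$. In that case

$$\rho\le2\mu_1,\qquad 4^{-J}L(\rho)\le2s_*,\qquad \rho\le(\mu_1+\mu_2)/2 . \tag{12}$$

*First stage: $\sigma(\rho)>s_*$.* Let $T$ be the largest admissible value. Then $L/T^2\le4\sigma$. This follows from maximality if $T<2^J$, and from (12) if $T=2^J$.

Let $v$ be a unit vector with $Hv=-\sigma v$, and put $\chi=v^\top x$. Then $E_T\ge\sigma\chi^2/5$.

On the $B$-orthogonal complement of $x_*$ we have $w^\top Hw\ge(\mu_2-\rho)w^\top Bw$. Thus $v$ is not in this complement, and we can write $x=sv+w$ with $x_*^\top Bw=0$. Since $x^\top Hx=0$,

$$0\le(\mu_2-\rho)\,w^\top Bw\le w^\top Hw=\sigma(2s\chi-s^2)\le\sigma\chi^2 .$$

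In particular $|s|\le2|\chi|$. Also, $2\sigma=\sigma(\rho^+)\ge\sigma+(\rho^+-\rho)v^\top Bv$. Therefore

$$1\le2s^2v^\top Bv+2w^\top Bw\le\sigma\chi^2\Big(\frac8{\rho^+-\rho}+\frac2{\mu_2-\rho}\Big),$$

and so $E_T\ge\frac1{50}\min\{\rho^+-\rho,\ \mu_2-\rho\}$.

By Proposition 2.5 and (11), the round decreases $\rho$ by at least $\theta\min\{\rho^+-\rho,\ \mu_2-\rho\}$, where $\theta=cJ^{-42}$. We have $\log(2\kappa)\le CJ$ and $\sigma(r(x_0))/s_*\le4^Jr(x_0)/\mu_1$. By Proposition 2.7, the minimum equals $\rho^+-\rho$ in at most $CJ^{44}D_0$ rounds. Every other round multiplies $\mu_2-\rho$ by at least $1+\theta$, which can happen at most $CJ^{42}D_0$ times.

*Second stage: $\sigma(\rho)\le s_*$.* This condition persists once it holds. Now $T=2^J$ is admissible, so (12) applies.

Write $x=sx_*+w$ with $x_*^\top Bx_*=1$ and $x_*^\top Bw=0$. Then $s^2\ge(\mu_2-\rho)/(\mu_2-\mu_1)\ge1/2$, and

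$$w^\top Hx=w^\top Hw=(\rho-\mu_1)s^2,\qquad w^\top Hw\ge\Big(1-\frac\rho{\mu_2}\Big)w^\top Aw\ge\frac\gamma2\,w^\top Aw .$$

By (12) and the choice of $J$, we have $L/T^2\le\gamma\lambda_{\min}(A)$. Thus $K_T\preceq H+3(L/T^2)I\preceq H+3\gamma A$, and $w^\top K_Tw\le7w^\top Hw$. The Cauchy–Schwarz inequality gives

$$E_T\ge\frac{(w^\top Hx)^2}{w^\top K_Tw}\ge\frac{\rho-\mu_1}{14}.$$

Let $\bar\rho=\sigma^{-1}(2s_*)$. By Proposition 2.5 and (11), the round decreases $\rho$ by at least

$$c\min\{\rho-\mu_1,\ \omega_0^2(\bar\rho-\rho)\}.$$

The ratio $(\rho-\mu_1)/(\bar\rho-\rho)$ never increases, and it is at most $\kappa$ by the bounds on the slopes of $\sigma$. While it exceeds $\omega_0^2$, each round divides it by at least $1+c\omega_0^2$. This lasts at most $CJ^{43}$ rounds. Afterwards each round multiplies $\rho-\mu_1$ by at most $1-c$, so $C(1+\log(1/\varepsilon))$ further rounds suffice. □

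The second theorem needs neither a gap nor a condition on the start.

**Theorem 2.2.** *Let $x_0\ne0$ be arbitrary and let $\varepsilon,\delta\in(0,1)$. Suppose that $4^J\ge8\kappa/\varepsilon$ and $m\ge C_0(J+\log n)$. With probability at least $1-\delta$, Algorithm 2 reaches $r(x_j)\le(1+\varepsilon)\mu_1$ within*

$$C\,2^Jm^{48}\Big(1+\log\frac{r(x_0)}{\mu_1}+\log\frac1\delta\Big)$$

*residual steps. For the least allowed parameters, $2^J\le6\sqrt{\kappa/\varepsilon}$ and $m\le C\log(2n\kappa/\varepsilon)$.*

*Proof.* Consider a round with $\rho>(1+\varepsilon)\mu_1$. By (10), $\sigma/L\ge\varepsilon/(8\kappa)\ge4^{-J}$. Hence the largest admissible $T$ satisfies $L/T^2\le4\sigma$.

By Proposition 2.6 and (11), with conditional probability at least $1/2$ the round decreases $\rho$ by at least $\theta(\rho^+-\rho)$, where $\theta=cJ^{-42}m^{-3}$. Call such a round successful. Also call successful every round that starts after the target has been reached.

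Apply Proposition 2.7 with $s_*=\varepsilon\mu_1b_0$. Since $\sigma(r(x_0))/s_*\le\kappa r(x_0)/(\varepsilon\mu_1)$, at most

$$N_0=CJ^{44}m^3\big(1+\log(r(x_0)/\mu_1)\big)$$

successful rounds can start above the target. By the Azuma–Hoeffding inequality, at least $j/4$ of the first $j$ rounds are successful with probability at least $1-e^{-j/8}$. It therefore suffices to take $j>\max\{4N_0,\,8\log(1/\delta)\}$. Each round takes at most $(1+2W)2^J$ steps, and $J\le m$. □

**Remark 2.2.**

(i) If $\gamma>0$, one can run Algorithm 2 for the number of steps given by Theorem 2.2 with accuracy $\gamma/2$, and then switch to Algorithm 1. With probability at least $1-\delta$, the latter starts with $D_0\le C$. Thus, from every start, the coefficient of $\log(1/\varepsilon)$ is $O(\sqrt{\kappa/\gamma})$.

(ii) The constants and the powers of the logarithms are large and have not been optimized. The theorems establish the order of complexity and make no claim about practical running times.

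## 3 A Limitation of All Steplength Rules

Suppose that $B=M=I$, that $A$ has $q$ distinct eigenvalues, and that $x_0$ is not orthogonal to the lowest eigenspace. The steplengths $\alpha_k=1/(\mu-r(x_k))$, with $\mu$ running downward through the eigenvalues above $\mu_1$, make (2) terminate in at most $q-1$ steps.

For a general pencil, conjugate gradients applied to $(A-\mu_1B)x=0$, the ideal method of [11], terminates just as quickly when $A-\mu_1B$ has $q$ distinct eigenvalues. We show that (2) loses this property even when $B$ is close to $I$.

The proof uses the fact that a few very short intervals can constrain a polynomial of high degree. This phenomenon is due to Musco, Musco and Sidford [14]. We give a short proof of the form needed here.

**Proposition 3.1.** *Let $N\ge2$ and $l\ge1$ be integers, and put $h_*=(6N)^{-8}$. There is a union $S\subset[h_*,3]$ of at most $Cl\log N$ intervals, each of length at most $\pi2^{-l}$, such that $|f(0)|\le3\max_S|f|$ for every polynomial $f$ of degree at most $N$.*

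*Proof.* Let $\mathcal T_l$ be the Chebyshev polynomial of degree $l$, and let

$$S_0=\{y\in[-1,1]:|\mathcal T_l(y)|\le2^{-l}\}.$$

This set consists of $l$ intervals of length at most $\pi2^{-l}$. The Green function of its complement is $g(z)=l^{-1}g_0(2^l\mathcal T_l(z))$, where $g_0$ is the Green function for $[-1,1]$.

We have $\log|\zeta|\le g_0(\zeta)\le\log(2|\zeta|+1)$. Also, $\mathcal T_l$ has leading coefficient $2^{l-1}$ and all its zeros in $[-1,1]$. Hence

$$g(z)\le\log17\quad(|z|\le3),\qquad g(z)\ge2\log17\quad(|z|\ge254).$$

Let $q$ be the least integer with $2^q\ge3N$, and put $S=\bigcup_{j=0}^q256^{-j}(2+S_0)$. Suppose that $|f|\le1$ on $S$, and let $\Phi(s)=N^{-1}\max_{|z|\le s}\log^+|f(z)|$. The Bernstein–Walsh inequality gives $\Phi(1)\le\log17<3$.

For $s=256^{-j}$ with $1\le j\le q$, the maximum principle on $\{|z|<256s\}\setminus s(2+S_0)$ gives

$$N^{-1}\log|f(z)|\le\Phi(256s)\,\frac{g(z/s-2)}{2\log17}.$$

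Thus $\Phi(s)\le\Phi(256s)/2$. It follows that $\Phi(256^{-q})\le1/N$, and so $|f(0)|\le e$. □

**Theorem 3.1.** *For every $N\ge2$ there are diagonal SPD matrices $A$ and $B$, of order $n\le CN\log^4N$, with the following properties.*

*(a) We have $\|B-I\|\le1/100$, $\mu_2\ge2\mu_1$ and $\operatorname{cond}(A)\le N^C$. The matrix $A-\mu_1B$ has at most $C\log^2N$ distinct eigenvalues.*

*(b) Let $M=I$, and let all entries of $x_0$ have modulus in $[n^{-2},1]$. For every choice of real steplengths, the iterates (2) satisfy $r(x_k)\ge2\mu_1$ for $0\le k\le N$.*

A start with independent uniform entries in $[0,1]$, as used in [7], satisfies the hypothesis of (b) with probability at least $1-1/n$.

*Proof.* Take $S$ from Proposition 3.1, and choose one point $h_i$ in each of its $\nu$ intervals. Put

$$q=N\nu+1,\qquad n=1+\nu q,\qquad \mu_1=\frac{h_*}{40n^4},\qquad \delta=\frac{h_*\mu_1}{2000q}.$$

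Since $1/\delta$ is bounded by a polynomial in $N$ and $l$, we can choose $l\le C\log N$ with $2^l\ge5N/\delta$.

Let $y_j=j/(300q)$ for $1\le j\le q$. In coordinate $0$, give $A$ and $B$ the entries $\mu_1$ and $1$. In coordinate $(i,j)$, give them the entries

$$h_i+\mu_1(1+y_jh_i)\qquad\text{and}\qquad1+y_jh_i .$$

The eigenvalues of $A-\mu_1B$ are $0,h_1,\dots,h_\nu$. The other eigenvalues of the pencil lie in $[\mu_1+h_*/1.01,\ \mu_1+3]$. This gives (a).

For (b), put $e_k=r(x_k)-\mu_1\le3$. Let $0\le k'\le N$, and assume inductively that $e_k\ge\mu_1$ for $k<k'$. Step $k$ multiplies coordinate $(i,j)$ by $f_{kj}(h_i)$ and coordinate $0$ by $f_{kj}(0)$, where

$$f_{kj}(h)=1+\alpha_ke_k-\alpha_k(1-e_ky_j)h .$$

If $\alpha_k\ne0$, the zero of $f_{kj}$ is $\zeta_{kj}=(\alpha_k^{-1}+e_k)/(1-e_ky_j)$. If $|\zeta_{kj}-h_i|\le\delta$, then for $j'\ne j$,

$$|\zeta_{kj}-\zeta_{kj'}|=\frac{|\zeta_{kj}|\,e_k\,|y_j-y_{j'}|}{1-e_ky_{j'}}\ge\frac{h_*\mu_1}{600q}>2\delta .$$

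Hence, for each pair $(k,i)$, at most one $j$ has $|\zeta_{kj}-h_i|\le\delta$. Since $q>N\nu$, there is a $j$ for which $f=\prod_{k<k'}f_{kj}$ has no zero within $\delta$ of any $h_i$.

On the interval that contains $h_i$ we then have

$$|f|\le(1+\pi2^{-l}/\delta)^N|f(h_i)|\le2|f(h_i)| .$$

Proposition 3.1 gives $|f(0)|\le6\max_i|f(h_i)|$. So some coordinate $(i,j)$ of $x_{k'}$ has modulus at least $1/(6n^2)$ times that of coordinate $0$.

Since $x_{k'}\ne0$, the coordinates other than $0$ carry at least a fraction $1/(37n^4)$ of $\|x_{k'}\|^2$. Therefore

$$e_{k'}\ge\frac{h_*}{1.01\cdot37\,n^4}\ge\mu_1,$$

which completes the induction. □

Thus steplengths and restarts give the residual iteration the square-root dependence on conditioning that Krylov methods have, but no steplength rule can in general exploit a small number of distinct eigenvalues of $A-\mu_1B$ as they do. We have not determined whether one random start can replace the repeated perturbations in Theorem 2.2.
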